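# LAST-ITERATE RESIDUALS OF THE MULTI-STEP INERTIAL PROXIMAL POINT ALGORITHM FOR SPLIT OPERATOR EQUATIONS: THE ROLE OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**KEYWORDS**

Split common solution problem; Proximal point; Inertial; Last iterate; Worst-case rate

**ABSTRACT**

The multi-step inertial proximal point algorithm solves a split system of inverse strongly monotone equations by adding them into one equation. We ask how well its $n$th iterate satisfies the separate equations, as measured by a weighted sum $R(x_n)$ of their squared residuals. If the inertial parameters converge fast enough to sufficiently small constants, then $R(x_n)=O(n^{-1/2-1/(2d-2)})$ in dimension $d\ge3$. Conversely, for every deterministic rule whose parameter bounds have sum less than one, the worst case is at least $cn^{-1/2-3/d}$ for large $n$. Under both conditions, the worst case therefore has order $n^{-1/2}$ exactly when $d$ is at least of order $\log n$. For affine operators and parameters prescribed in advance, its order is instead $\min\{d,\sqrt n\}/n$. For small constant parameters, we construct a single problem in $\mathbb R^7$ on which $nR(x_n)$ is unbounded, although the mean of the iterates always achieves $O(1/n)$.

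## 1. Introduction

Let $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_N$ be real Hilbert spaces, and put $\mathcal Y_0=\mathcal X$ and $M_0=I$. For $0\le i\le N$, let $M_i:\mathcal X\to\mathcal Y_i$ be bounded and linear, let $F_i:\mathcal Y_i\to\mathcal Y_i$ be $\gamma_i$-inverse strongly monotone, and let $h_i\in\mathcal Y_i$. The *split common solution problem with multiple output sets* asks for a point of
$$\mathcal S=\{x\in\mathcal X: F_i(M_ix)=h_i,\ i=0,\dots,N\}.$$
We assume throughout that $\mathcal S\ne\emptyset$. The model contains the split feasibility problem of [2] and its fixed point and null point versions.

The methods of [1], [3], [4] combine the proximal point algorithm [5] with one or several inertial terms [6], [7]. They act only on the first of the two quantities
$$A(x)=\sum_{i=0}^NM_i^*\big(F_i(M_ix)-h_i\big),\qquad R(x)=\sum_{i=0}^N\gamma_i\|F_i(M_ix)-h_i\|^2 .$$
The second measures whether the given equations hold. The proof of weak convergence in [1] shows that $R(x_n)\to0$, and the experiment there reports the separate residuals at the last iterate, but no rate is given. A rate for $A$ does not settle the matter, because its summands can cancel.

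Without inertia, $\|A(x_n)\|=O(n^{-1/2})$ by Brézis and Lions [8], and Gu and Yang [9] showed that a planar rotation is a worst case. Standard arguments then give $R(x_n)=O(n^{-1/2})$, while $\sum_nR(x_n)<\infty$ suggests $O(1/n)$. Golowich et al. [10] separated last and averaged iterates for the saddle point gap using bilinear problems. Such examples do not decide our question, since $R(x)\le\langle A(x),x-s\rangle$ for $s\in\mathcal S$, and the right side vanishes for a skew operator. Dimension-dependent last-iterate bounds have recently been obtained for the subgradient method [11]. We know of none for the present problem.

We show that the answer depends on $d=\dim\mathcal X$. Under conditions (H1) and (H2) of Section 3, the worst value of $R(x_n)$ is $n^{-1/2-\Theta(1/d)}$ for $d\ge3$, up to factors independent of $d$. Thus a dimension of order $\log n$ already produces the slowest behavior. For affine operators and prescribed parameters, a dimension of order $\sqrt n$ is needed. The nonlinear lower bound holds for any fixed number of inertial terms, even if their coefficients change sign and are chosen adaptively.

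## 2. Preliminaries

An operator $F$ is $\gamma$-inverse strongly monotone if $\langle Fx-Fy,x-y\rangle\ge\gamma\|Fx-Fy\|^2$ for all $x,y$. Put $r=\sqrt R$. The triangle inequality gives
$$|r(x)-r(y)|^2\le\sum_{i=0}^N\gamma_i\|F_i(M_ix)-F_i(M_iy)\|^2\le\langle Ax-Ay,x-y\rangle. \tag{1}$$

We write $t_+=\max\{t,0\}$ and $\dot u_k=u_k-u_{k-1}$, and regard $\mathbb C^q$ as a real Hilbert space. The number $m\ge1$ of inertial terms is fixed. Unless stated otherwise, the positive constants $c,C$ depend only on $m$ and on the numbers in the assumed condition on the inertial parameters. They never depend on the dimension.

The first lemma is a multi-step form of the energy estimate of Alvarez and Attouch [6].

**Lemma 2.1.** *Let $\sum_{j=1}^m(2j+1)|\alpha_j|<1$. Suppose that*
$$\dot u_k+g_k=\sum_{j=1}^m\alpha_j\dot u_{k-j}+\xi_k,\qquad\langle g_k,u_k\rangle\ge0\qquad(k\ge1).$$
*Put $U_l=\max_{-m\le k\le l}\|u_k\|$. Then*
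$$U_l^2+\sum_{k=1}^l\big(\|\dot u_k\|^2+\langle g_k,u_k\rangle\big)\le C\Big(U_0+\sum_{k=1}^l\|\xi_k\|\Big)^2 .$$

*Proof.* Let $\pi_k=\|u_k\|^2-\|u_{k-1}\|^2$. Then $2\langle\dot u_k,u_k\rangle=\pi_k+\|\dot u_k\|^2$. Since $u_k=u_{k-j}+\sum_{i=0}^{j-1}\dot u_{k-i}$, we also have
$$|2\langle\dot u_{k-j},u_k\rangle-\pi_{k-j}|\le(j+1)\|\dot u_{k-j}\|^2+\sum_{i=0}^{j-1}\|\dot u_{k-i}\|^2 .$$
Pair the recurrence with $2u_k$ and sum. As $\sum_j|\alpha_j|<1/3$, we obtain
$$\|u_l\|^2+\Big(1-\sum_j(2j+1)|\alpha_j|\Big)\sum_{k=1}^l\|\dot u_k\|^2+2\sum_{k=1}^l\langle g_k,u_k\rangle\le\tfrac13U_l^2+CU_0^2+2U_l\sum_{k=1}^l\|\xi_k\|.$$
The right side is nondecreasing in $l$. This bounds first $U_l$ and then the sums. □

The next lemma says that, for a weak operator, inertia only changes the clock.

**Lemma 2.2.** *Let $|\alpha_{j,k}|\le\bar\alpha_j$, where $a=\sum_j\bar\alpha_j<1$, and put $b=1/(1-a)$. Define*
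$$\lambda_k=0\ \ (k\le0),\qquad\lambda_k=1+\sum_j\alpha_{j,k-1}\lambda_{k-j}\ \ (k\ge1),\qquad t_k=\lambda_1+\dots+\lambda_k .$$

*(i) For $0\le k\le l$, we have $t_l\ge0$ and $c(l-k)-C\le t_l-t_k\le b(l-k)$.*

*(ii) Let $B$ be linear and monotone with $\|B\|\le v\le1$. Suppose that $x_{-m}=\dots=x_0$ and $\dot x_k+Bx_k+f_k=\sum_j\alpha_{j,k-1}\dot x_{k-j}$ for $k\ge1$. Put $X_l=\max_{k\le l}\|x_k\|$ and $W_l=\max_{1\le k\le l}\|f_k\|$. Then*
$$\|x_l-e^{-(t_l-t_k)B}x_k\|\le C(l-k)(v^2X_l+W_l)\qquad(0\le k\le l).$$
*In particular, $X_l\le2\|x_0\|$ if $\|f_k\|\le w\|x_k\|$ for all $k$ and $l(v^2+w)$ is sufficiently small.*

*Proof.* (i) Induction gives $|\lambda_i|\le b$. Multiplying the recurrence by $\lambda_i$ gives
$$\lambda_i\ge\lambda_i^2-\tfrac12\sum_j\bar\alpha_j(\lambda_i^2+\lambda_{i-j}^2).$$
Hence $t_l-t_k\ge(1-a)\sum_{k<i\le l}\lambda_i^2-C$, and the last constant can be omitted when $k=0$. The recurrence and the Cauchy–Schwarz inequality also give $1\le2\sum_{j=0}^m\lambda_{i-j}^2$ for $i\ge1$. Summing this over $k<i\le l$ proves (i).

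(ii) For $i\le l$, induction gives $\|\dot x_i\|\le b(vX_l+W_l)$. The vectors $u_i=\dot x_i+\lambda_iBx_i$ vanish for $i\le0$ and satisfy
$$u_i=-f_i+\sum_j\alpha_{j,i-1}\big(u_{i-j}+\lambda_{i-j}B(x_i-x_{i-j})\big).$$
Thus $\|u_i\|\le C(v^2X_l+W_l)$. By Taylor's formula, $\|x_i-e^{-\lambda_iB}x_{i-1}\|$ obeys a bound of the same form. Now telescope, using $\|e^{-(t_l-t_i)B}\|\le C$, which follows from (i). The last assertion follows by taking $k=0$. □

**Lemma 2.3.** *Let $n,q\ge1$ and $\delta=n^{-1/(2q+2)}/65$. There are $\omega_1,\dots,\omega_q\in[1/2,1]$ such that*
$$\Psi_0(u):=\frac1q\sum_{j=1}^q(1-\cos\omega_ju)\ge\delta^2\qquad(1\le u\le\delta^2\sqrt n).$$

*Proof.* Choose the $\omega_j$ independently and uniformly. For $u\ge1$, the density of $\omega_ju$ modulo $2\pi$ is at most $3$. Since $1-\cos y\ge y^2/5$ on $[-\pi,\pi]$, Markov's inequality gives
$$\mathbb P(\Psi_0(u)\le4\delta^2)\le e^q\Big(3\int_{\mathbb R}e^{-y^2/(20\delta^2)}dy\Big)^q\le(65\delta)^q.$$
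The interval contains at most $\delta\sqrt n$ points of the form $1+k\delta$, and $\delta\sqrt n\,(65\delta)^q=1/65$. So some choice has $\sqrt{\Psi_0}>2\delta$ at all these points. Finally, $\sqrt{\Psi_0(u)}=(2q)^{-1/2}\|(e^{\mathrm i\omega_ju}-1)_j\|$ is $1$-Lipschitz in $u$. □

## 3. Main results

The operator $A$ is monotone and Lipschitz, so $I+A$ is bijective. The method of [1] reads as follows.

**Algorithm 3.1.** Given $x_{-m},\dots,x_0\in\mathcal X$, compute
$$x_{k+1}=(I+A)^{-1}\Big(x_k+\sum_{j=1}^m\alpha_{j,k}\dot x_{k+1-j}\Big),\qquad k\ge0 .$$

Each $\alpha_{j,k}$ may be any deterministic function of $k$ and $x_{-m},\dots,x_k$. We call the parameters *prescribed* if they depend only on $j$ and $k$. We use two conditions.

**(H1)** $|\alpha_{j,k}|\le\bar\alpha_j$, where $a=\sum_j\bar\alpha_j<1$.

**(H2)** $|\alpha_{j,k}-\alpha_j|\le K(k+1)^{-1-\nu}$ for constants $K\ge0$, $\nu>0$ and $\alpha_j$ with $\sum_j(2j+1)|\alpha_j|<1$.

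Condition (H1) is condition (C1) of [1]. Condition (H2) covers the adaptive rule of [1, Remark 3.4] and all parameters in [1, Example 3.7]. Fix $s\in\mathcal S$ and put $\rho=\max_{-m\le k\le0}\|x_k-s\|$. We allow $d=\infty$, with $1/\infty=0$.

The proof of the upper bound applies Dudley's chaining idea [12] to the near returns of the iterates.

**Theorem 3.2.** *Assume (H2). For all $n\ge2$,*
$$R(x_n)\le C\rho^2n^{-\frac12-\frac1{2d-2}}\quad(3\le d\le\infty),\qquad R(x_n)\le C\rho^2\frac{\log^2n}{n}\quad(d\le2).$$
*In every dimension, the mean $\bar x_n=\frac1n\sum_{k=1}^nx_k$ satisfies $R(\bar x_n)\le C\rho^2/n$. For constant parameters, moreover, $R(x_n)=o(n^{-1/2})$.*

*Proof.* **Step 1: the mean.** Apply Lemma 2.1 with $u_k=x_k-s$, $g_k=Ax_k$ and
$$\xi_k=\sum_j(\alpha_{j,k-1}-\alpha_j)\dot x_{k-j}.$$
Since $\|\xi_k\|\le Ck^{-1-\nu}U_{k-1}$, the discrete Gronwall inequality gives $\sup_lU_l+\sum_k\|\xi_k\|\le C\rho$. Therefore
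$$\sup_k\|x_k-s\|^2+\sum_{k\ge1}\big(\|\dot x_k\|^2+\langle Ax_k,x_k-s\rangle\big)\le C\rho^2. \tag{2}$$
Summing the recurrence also gives $\|\sum_{k=1}^nAx_k\|\le C\rho$.

Write $r_k=r(x_k)$. By (1) and (2), $\sum_{k\ge1}r_k^2\le C\rho^2$ and
$$\sum_{k=1}^n|r_k-r(\bar x_n)|^2\le\sum_{k=1}^n\langle Ax_k,x_k-s\rangle+\Big\langle\sum_{k=1}^nAx_k,\,s-\bar x_n\Big\rangle\le C\rho^2 .$$
Hence $nR(\bar x_n)\le C\rho^2$.

**Step 2: reduction to constant parameters.** Let $\{x_k'\}$ agree with $\{x_k\}$ up to $l=\lfloor n/2\rfloor$ and continue with the constants $\alpha_j$. By (H2), (2) and the Cauchy–Schwarz inequality, $\sum_{k>l}\|\xi_k\|\le C\rho n^{-1/2}$. Lemma 2.1 for $x_k-x_k'$, together with (1), gives
$$|r(x_n)-r(x_n')|\le C\rho n^{-1/2}. \tag{3}$$
The remaining bounds are all at least of order $\rho^2/n$. We may therefore assume that the parameters are constant and, after rescaling, that $\rho=1$.

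**Step 3: comparison of two times.** For $k,l\ge0$, Lemma 2.1 and (1) give
$$\sup_{t\ge0}\|x_{k+t}-x_{l+t}\|^2+\sum_{t\ge1}|r_{k+t}-r_{l+t}|^2\le C\max_{0\le j\le m}\|x_{k-j}-x_{l-j}\|^2. \tag{4}$$
Taking $l=k-1$ and summing over $n/2\le k\le n$, we get $n\|\dot x_n\|^2\le C\sum_{k\ge n/2-m}\|\dot x_k\|^2$. By (2), both $\|\dot x_n\|$ and $\|Ax_n\|$ are at most $Cn^{-1/2}$ and are $o(n^{-1/2})$. Since $R(x_n)\le C\|Ax_n\|$, this proves the last assertion and the case $d=\infty$.

**Step 4: finite dimension.** We may assume $n\ge4m$. For $n^{-1/2}\le\delta\le1$, put
$$V(\delta)=\max\{\delta\sqrt n,\ n(\delta/3)^d\}.$$
There is a nonempty set $\mathcal I_\delta$ of at least $cV(\delta)$ integers in $[n/2,n)$ whose iterates have diameter at most $C\delta$. For the first term of the maximum, take consecutive integers. For the second, cover a ball of radius $C$ containing the iterates by at most $(3/\delta)^d$ balls of radius $C\delta$, and use the pigeonhole principle.

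Let $P_\delta=\mathcal I_\delta-\min\mathcal I_\delta$. By (4) and the bound on $\dot x_k$,
$$\sum_{t\ge n}|r_{t+p}-r_t|^2\le C\delta^2\qquad(p\in P_\delta).$$
Put $\delta_j=2^{-j}$ for $0\le j\le J=\lfloor\log_2\sqrt n\rfloor$. On $\ell^2(\{n,n+1,\dots\})$, define
$$(T_jf)_t=\frac1{|P_{\delta_j}|}\sum_{p\in P_{\delta_j}}f_{t+p}.$$
These operators commute. With $\mathbf r=(r_t)_{t\ge n}$, we have
$$\|\mathbf r\|\le C,\qquad\|\mathbf r-T_j\mathbf r\|\le C\delta_j,\qquad|(T_jf)_n|\le CV(\delta_j)^{-1/2}\|f\|.$$
Now use the identities
$$I=T_0+\sum_{j<J}(T_{j+1}-T_j)+(I-T_J),\qquad T_{j+1}-T_j=T_{j+1}(I-T_j)-T_j(I-T_{j+1}).$$
They yield
$$r_n\le Cn^{-1/2}+C\sum_{j=0}^J\delta_jV(\delta_j)^{-1/2}.$$

If $d\le2$, every summand is at most $3n^{-1/2}$, which gives the claim. If $d\ge3$, put $\delta_*=n^{-1/(2d-2)}$. A summand with $\delta_j\le3\delta_*$ is at most $n^{-1/4}\delta_j^{1/2}$. A summand with $\delta_j>3\delta_*$ is at most
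$$3n^{-1/2}(\delta_j/3)^{1-d/2}\le3n^{-1/4}\delta_*^{1/2}(3\delta_*/\delta_j)^{1/2}.$$
Summing the two geometric series gives $r_n^2\le C\delta_*n^{-1/2}$. □

For the lower bound, we let the iterates wind around a torus while one more coordinate drifts slowly. Shortly before step $n$, they leave the convex hull of their past. There we place a half-space constraint that they have not yet violated.

**Proposition 3.3.** *Assume (H1). There is $\epsilon_0\in(0,1/2]$, depending only on $m$ and $a$, with the following property. Let $0<\epsilon\le\epsilon_0$, $n\ge n_0(\epsilon,m,a)$, $q\ge1$, $d\ge2q+1$ and $\|x_0\|=1$. Put*
$$\delta=n^{-1/(2q+2)}/65,\qquad\tau=\lceil\delta\sqrt n\rceil,\qquad\mu=\epsilon/\tau .$$
*There exist $\kappa>0$, a vector $\zeta$ with $\|\zeta\|\le2$, and a linear operator $L$ with $\|L\|\le n^{-1/2}$, which is strongly monotone and $\frac1{2\epsilon}$-inverse strongly monotone, such that the iterates for*
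$$A(x)=Lx+\mu(\langle\zeta,x\rangle-\kappa)_+\zeta,\qquad x_{-m}=\dots=x_0, \tag{5}$$
*satisfy*
$$\langle\zeta,x_n\rangle-\kappa\ge c\epsilon^2\delta^2,\qquad\sum_{k=0}^n(\|x_k\|-1)_+\le C/n .$$

*Proof.* The constants $c,C$ will not depend on $\epsilon$. We take $\epsilon$ small and then $n$ large. The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in $q$.

Identify $\mathcal X$ isometrically with $\mathbb C^q\oplus\mathbb R\oplus\mathcal X'$ so that $x_0=(w_0,1/4,0)$ and $|w_{0,j}|^2=15/(16q)$ for all $j$. Let $S=\operatorname{diag}(\mathrm i\omega_j)$, with the frequencies of Lemma 2.3, and put
$$v=\frac\epsilon{\sqrt n},\qquad L(w,z,x')=\Big(vSw+\frac\epsilon nw,\ \frac zn,\ \frac\epsilon nx'\Big).$$
The stated properties of $L$ follow by direct computation. The $\mathcal X'$ component will always be zero, and we omit it.

Put $l=n-\tau$ and $\theta=bv\tau$. Since $\tau\ge n^{1/4}/65$,
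$$b\epsilon\delta\le\theta\le2b\epsilon\delta\le\delta/2,\qquad v=o(\theta),\qquad\tau/n=o(\theta^2).$$

**Step 1: the run without a constraint.** Run the algorithm with $A=L$ up to time $l$, and write $x_k=(w_k,z_k)$. Apply Lemma 2.2 to each complex coordinate, with $B=\mathrm iv\omega_j$. For $k\le l$, this gives
$$|w_{k,j}|=(1+O(\epsilon k/n))|w_{0,j}|,\qquad\|w_k-e^{v(t_l-t_k)S}w_l\|\le C\epsilon(l-k)/n. \tag{6}$$
Applied to the real coordinate with $B=1/n$, the lemma gives $z_k=\frac14e^{-t_k/n}+O(1/n)$. Thus $z_k>0$ and
$$z_k-z_{k'}\ge c(k'-k)/n-C/n\qquad(0\le k\le k'\le l). \tag{7}$$
For small $\epsilon$, (6) and (7) imply
$$\|x_k\|^2\le1-ck/n+C/n\qquad(0\le k\le l). \tag{8}$$

Define
$$\Psi(u)=\|w_l\|^2-\langle e^{-uS}w_l,w_l\rangle=\sum_j|w_{l,j}|^2(1-\cos\omega_ju).$$
By (6), $3/(4q)\le|w_{l,j}|^2\le1/q$. Consequently,
$$0\le\Psi(u)\le u^2/2,\qquad u/8\le\Psi'(u)\le u\ \text{ on }[0,1],\qquad\Psi\ge\delta^2/2\ \text{ on }[1,\delta^2\sqrt n]. \tag{9}$$

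**Step 2: the choice of the constraint.** Put
$$\zeta=(e^{-\theta S}w_l,-1),\qquad\phi_k=\langle\zeta,x_k\rangle,\qquad\kappa=\max_{0\le k\le l}\phi_k.$$
Then $\kappa\ge\phi_l=\|w_l\|^2-\Psi(\theta)-z_l>0$. We claim that
$$\kappa=\phi_l+o(\theta^2). \tag{10}$$
For $k\le l$, let $u_k=\theta+v(t_l-t_k)$. By (6) and (7), for small $\epsilon$,
$$\phi_k-\phi_l\le\Psi(\theta)-\Psi(u_k)-c(l-k)/n+C/n .$$
There are three cases.

- If $u_k\le1$, then $u_k\ge\theta-Cv\ge0$ by Lemma 2.2(i). Hence $\Psi(\theta)-\Psi(u_k)\le Cv\theta=o(\theta^2)$.
- If $1<u_k\le\delta^2\sqrt n$, then $\Psi(u_k)\ge\delta^2/2\ge\Psi(\theta)$.
- If $u_k>\max\{1,\delta^2\sqrt n\}$, then $bv(l-k)\ge u_k-\theta\ge u_k/2$. Hence $c(l-k)/n\ge c\delta^2/(2b\epsilon)\ge\Psi(\theta)$.

This proves (10).

**Step 3: the run with the constraint.** Now use the operator (5). Its second term vanishes at $x_0,\dots,x_l$. By induction, these iterates and the parameters that produce them are unchanged. We keep the notation $x_k,t_k,\phi_k$ for the new run, and put $\Delta=\max_{k\le n}(\phi_k-\kappa)_+$. Note that $\Delta\le2X_n$.

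Apply Lemma 2.2 with $B=vS\oplus0$ and $W_n\le X_n/n+2\mu\Delta$. It gives
$$\|x_k-e^{-(t_k-t_l)B}x_l\|\le C(\tau X_n/n+\epsilon\Delta)\qquad(l\le k\le n). \tag{11}$$
Together with (8), this first shows that $X_n\le3$. Pairing with $\zeta$ and using (10), we then obtain
$$\phi_k-\kappa=\Psi(\theta)-\Psi\big(\theta-v(t_k-t_l)\big)+O(\epsilon\Delta)+o(\theta^2)\qquad(l\le k\le n).$$
Thus $\Delta\le\theta^2/2+C\epsilon\Delta+o(\theta^2)$, and so $\Delta\le\theta^2$.

By Lemma 2.2(i), $c\theta\le v(t_n-t_l)\le\theta$. The lower bound for $\Psi'$ in (9) now gives
$$\phi_n-\kappa\ge c\theta^2-C\epsilon\theta^2-o(\theta^2)\ge c\theta^2/2 .$$
This is the first assertion. Finally, (8) and (11) give $\|x_k\|\le1$ for $l\le k\le n$. By (8), at most $C$ earlier iterates have norm greater than one, each by at most $C/n$. □

From now on, let
$$\beta_d=\frac12+\frac3{2\lceil d/2\rceil}\le\frac12+\frac3d .$$

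**Theorem 3.4.** *Assume (H1), and let $3\le d\le\infty$. For every $n\ge n_0(m,a)$, there is a problem on $\mathcal X$, with starting points satisfying $\rho=1$, such that*
$$R(x_n)\ge cn^{-\beta_d}.$$
*It has $N=1$, $\gamma_0=\gamma_1=1$, a linear $F_0$, and $F_1=I-P_Q$, where $P_Q$ is the projection onto a half-line $Q\subset\mathbb R$.*

*Proof.* Use Proposition 3.3 with $\epsilon=\epsilon_0$. Take $q=\lceil d/2\rceil-1$ if $d<\infty$, and $q=\lceil\log n\rceil$ otherwise. Put
$$F_0=L,\qquad M_1=\sqrt\mu\,\langle\zeta,\cdot\rangle,\qquad F_1(t)=(t-\sqrt\mu\,\kappa)_+,\qquad h_0=0,\quad h_1=0.$$
Then $0\in\mathcal S$, the operator $A$ is (5), and
$$R(x_n)\ge|F_1(M_1x_n)|^2\ge c\mu\delta^4\ge c\delta^3n^{-1/2}\ge cn^{-\beta_d}.\qquad\square$$

Let $E_n(d)$ be the supremum of $R(x_n)$ over all problems on $\mathcal X$ and all starting points with $\rho\le1$. Theorems 3.2 and 3.4 give the following.

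**Corollary 3.5.** *Assume (H1) and (H2). For $n\ge n_0$ and $3\le d\le\infty$,*
$$cn^{-\frac12-\frac3d}\le E_n(d)\le Cn^{-\frac12-\frac1{2d-2}}.$$
*In particular, $\liminf_n\sqrt n\,E_n(d_n)>0$ if and only if $\liminf_nd_n/\log n>0$.*

The nonlinearity of $F_1$ is essential, as the next theorem shows. Its upper bound uses a dimension count akin to that in the Nikolskii-type inequalities for exponential sums [13].

**Theorem 3.6.** *Let $1\le d\le\infty$.*

*(i) If (H2) holds and all $F_i$ are affine, then $R(x_n)\le C\rho^2\min\{d,\sqrt n\}/n$ for $n\ge2$.*

*(ii) If the parameters are prescribed and satisfy (H1), then for each $n\ge n_0(m,a)$ some problem with linear operators and $\rho=1$ has $R(x_n)\ge c\min\{d,\sqrt n\}/n$.*

*Proof.* (i) By Theorem 3.2 and (3), it suffices to prove the bound $C\rho^2d/n$ for finite $d$ and constant parameters. The state $Z_k=(x_{k-m}-s,\dots,x_k-s)$ then obeys $Z_k=T^kZ_0$ for a linear operator $T$. Also, $R(x_k)=\|HZ_k\|^2$ for a linear operator $H$.

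By (1) and (2), $\|T^k\|\le C$ and $\sum_{k\ge1}\|HT^kZ\|^2\le C\|Z\|^2$ for all $Z\in\mathcal X^{m+1}$. Summing over an orthonormal basis gives $\sum_{k\ge1}\|HT^k\|^2\le Cd$. Since $\|HT^n\|\le C\|HT^k\|$ for $k\le n$, we get $n\|HT^n\|^2\le Cd$.

(ii) Take $N=1$, $F_1=I$ on $\mathbb R$, $\gamma_1=1$, and $h_0,h_1$ equal to zero. All $m+1$ starting points will be equal.

If $d=1$, let $F_0=0$, $M_1=n^{-1/2}$ and $x_0=1$. Lemma 2.2 gives $x_k\ge e^{-b}/2$ for all $k\le n$, which suffices.

If $d\ge2$, fix a small $\epsilon>0$ and put
$$q=\min\{\lfloor d/2\rfloor,\lfloor\epsilon\sqrt n\rfloor\},\qquad v=q/t_n.$$
Here $t_n\in[cn,bn]$ is known in advance. On $\mathbb C^q\subset\mathcal X$, let $S=\operatorname{diag}(\mathrm ij/q)_{j=1}^q$ and $p=q^{-1/2}(1,\dots,1)$. Extend $S$ by zero, and take
$$F_0=vS+v^2I,\qquad M_1=\sqrt{v/8}\,\langle p,\cdot\rangle,\qquad x_0=e^{qS}p .$$
The operator $F_0$ is $\frac12$-inverse strongly monotone.

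Let $B=vS+M_1^*M_1$, $y(u)=e^{-uB/v}x_0$ and $y^0(u)=e^{(q-u)S}p$. Then
$$\frac d{du}\|y-y^0\|^2=-\frac14\langle p,y\rangle\langle p,y-y^0\rangle\le\frac1{16}\langle p,y^0\rangle^2 .$$
Orthogonality of the cosines gives
$$\|y(q)-p\|^2\le\frac1{16}\int_0^{2\pi q}\Big(\frac1q\sum_{j=1}^q\cos\frac{ju}q\Big)^2du=\frac\pi{16}<\frac14 .$$
By Lemma 2.2 with $f_k=v^2x_k$, we have $\|x_n-y(q)\|\le Cnv^2\le C\epsilon^2$. Hence $\langle p,x_n\rangle\ge1/4$ for small $\epsilon$, and $R(x_n)\ge v/128\ge cq/n$. □

The problem in Theorem 3.4 depends on $n$. We now remove this dependence by nesting such problems at smaller and smaller scales.

**Theorem 3.7.** *Let the parameters be constant, with $\sum_j(2j+1)|\alpha_j|<1$. Let $7\le d\le\infty$, and let $\eta_n>0$ tend to zero. There are a problem on $\mathcal X$ with $N=1$ and starting points such that*
$$R(x_n)\ge\eta_nn^{-\beta_d}\quad\text{for infinitely many }n.$$

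*Proof.* Put $\epsilon_j=2^{-j}\epsilon_0$ and fix $x_{-m}=\dots=x_0$. We construct operators
$$A_j=\sum_{i=1}^j(\Phi_i+O_i),\qquad O_i(x)=\mu_i(\langle\zeta_i,x\rangle-\kappa_i)_+\zeta_i,$$
nested closed balls $\mathcal B_j$ of positive radius, and times $n_1<n_2<\cdots$ with these properties.

(a) $\Phi_j$ is $\frac1{2\epsilon_j}$-inverse strongly monotone, $0<\mu_j\le\epsilon_j$, $\|\zeta_j\|\le2$, and both $\Phi_j$ and $O_j$ vanish on $\mathcal B_j$.

(b) The iterates $x_k^j$ for $A_j$ converge at a geometric rate to a point of $\mathcal B_j$.

(c) $\mu_i(\langle\zeta_i,x^j_{n_i}\rangle-\kappa_i)_+^2>\eta_{n_i}n_i^{-\beta_d}$ for all $i\le j$.

Start with $A_0=0$ and any ball $\mathcal B_0$ containing $x_0$. Suppose that stage $j$ is complete, and let $x_\infty$ be the limit in (b). Choose a ball inside $\mathcal B_j$ having $x_\infty$ on its boundary. After a translation and a dilation, we may regard it as the unit ball. This preserves the form of the operators and changes squared residuals by a fixed factor. Below, constants may depend on stage $j$, but not on $n$.

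**Step 1: the new terms.** Apply Proposition 3.3 with starting point $x_\infty$, with $\epsilon=\epsilon_{j+1}$, with $q$ as in Theorem 3.4, and with $n$ large. It provides $L,\zeta,\kappa,\mu$ and iterates, which we call $y_k$. Since $q\ge3$, we have $\mu\log^2n=o(\delta^2)$.

Let $O_{j+1}$ be the second term of (5). It vanishes on the ball $\mathcal B_{j+1}$ with center $0$ and radius $\min\{n^{-2},\kappa/2\}$. Since $L$ is bounded and strongly monotone, Stampacchia's theorem [14] gives, for each $x$, a unique $\hat x\in\mathcal B_{j+1}$ such that
$$\langle L(x-\hat x),y-\hat x\rangle\le0\qquad(y\in\mathcal B_{j+1}).$$
Define $\Phi_{j+1}x=L(x-\hat x)$. This operator vanishes on $\mathcal B_{j+1}$ and differs from $L$ by at most $n^{-2}$ at every point. The variational inequality gives $\langle\Phi_{j+1}x-\Phi_{j+1}y,\hat x-\hat y\rangle\ge0$, so $\Phi_{j+1}$ inherits the inverse strong monotonicity constant of $L$. Thus (a) holds.

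**Step 2: property (c).** The bounded sequence $x_k^j$ satisfies the recurrence for $A_{j+1}$ with errors of size $O(\mu)$. By Lemma 2.1,
$$\|x_k^{j+1}-x_k^j\|=O(k\mu).$$
So the earlier strict inequalities in (c) persist for large $n$. Moreover, with $k_0=\lceil\log^2n\rceil$, property (b) shows that $x^{j+1}_{k_0-m},\dots,x^{j+1}_{k_0}$ lie within $o(\delta^2)$ of $x_\infty$.

The operator $A_j$ is Lipschitz and vanishes on the unit ball. Hence $\sum_{k\le n}\|A_jy_k\|=O(1/n)$ by Proposition 3.3. It follows that $y_0,\dots,y_n$ satisfy the recurrence for $A_{j+1}$ with errors of total size $O(1/n)$. A second use of Lemma 2.1 gives
$$\|x^{j+1}_{k_0+n}-y_n\|=o(\delta^2).$$
The new squared residual at time $n_{j+1}=k_0+n$ is therefore at least $c\mu\delta^4\ge cn^{-\beta_d}$. As $\eta_n\to0$, a sufficiently large $n$ gives (c). Fix such an $n$.

**Step 3: property (b).** Constants may now depend on this $n$ as well. Write $\mathcal B=\mathcal B_{j+1}$ and $x_k=x_k^{j+1}$. For every $s\in\mathcal B$ and every $x$,
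$$\langle A_{j+1}x,x-s\rangle\ge\langle\Phi_{j+1}x,x-s\rangle\ge\|L(x-\hat x)\|^2\ge c\operatorname{dist}(x,\mathcal B)^2 .$$
Put $Q_k=\sum_{i>k}(\|\dot x_i\|^2+\operatorname{dist}(x_i,\mathcal B)^2)$. Apply Lemma 2.1 from time $k\ge m$, with $s$ the projection of $x_k$ onto $\mathcal B$. It shows that $Q_k$ is finite and $Q_k\le C(Q_{k-m}-Q_k)$. So $Q_k$ decays geometrically, and (b) follows.

**Step 4: the limit.** Return to the original coordinates. The nested balls have a common point $s$. Define $h_0=0$, $h_1=0$, $\mathcal Y_1=\ell^2$ and
$$F_0=\sum_{j\ge1}\Phi_j,\qquad M_1x=(\sqrt{\mu_j}\langle\zeta_j,x\rangle)_j,\qquad F_1(y)=\big((y_j-\sqrt{\mu_j}\kappa_j)_+\big)_j .$$
Each $\Phi_j$ is $2\epsilon_j$-Lipschitz and vanishes at $s$, so the series converges uniformly on bounded sets. By the Cauchy–Schwarz inequality, $F_0$ is $(\sum_j2\epsilon_j)^{-1}$-inverse strongly monotone. The operator $M_1$ is bounded. Also, $F_1=I-P_Q$ for a closed convex set $Q$ containing $M_1s$, so we may take $\gamma_1=1$.

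Thus $s\in\mathcal S$ and $A_j\to A$ uniformly on bounded sets. By Lemma 2.1, $x_k^j$ converges to the $k$th iterate for $A$, for each fixed $k$. Letting $j\to\infty$ in (c) completes the proof. □

**Remark 3.8.** Since $\beta_7=7/8$, Theorem 3.7 gives one problem in $\mathbb R^7$ on which $nR(x_n)$ is unbounded. For $d=\infty$, it shows that the estimate $o(n^{-1/2})$ of Theorem 3.2 cannot be improved. The one-dimensional example in Theorem 3.6 shows that no convex combination of $x_0,\dots,x_n$ has a better worst-case order than the mean.

**Remark 3.9.** The small norm of $M_1$ in Theorem 3.4 is not the cause of the slow rate. On $\mathcal X\times\mathbb R$, extend $L$ by zero, take $N=2$ and $M_1=M_2=I$, and let $F_1,F_2$ be the operators $I-P_{Q_\pm}$ for the half-spaces
$$Q_\pm=\{(x,y):\chi(\langle\zeta,x\rangle-\kappa)\pm y\le0\},\qquad\frac{2\chi^2}{1+\chi^2\|\zeta\|^2}=\mu,\quad\chi>0 .$$
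On $\mathcal X\times\{0\}$, this problem has the same $A$ and $R$ as before. Hence the lower bound holds, in one more dimension, for common fixed points of a linear nonexpansive mapping and two half-space projections.

## 4. Conclusion

Under (H1) and (H2), the separate equations have worst-case squared residual $n^{-1/2-\Theta(1/d)}$ at the last iterate in dimension $d\ge3$. In infinite dimension the order is exactly $n^{-1/2}$, whatever the fixed number of inertial terms. Averaging the iterates restores the order $1/n$. We have not determined the exact coefficient of $1/d$ in the exponent, nor whether the bound $O(1/n)$ holds for the last iterate when $2\le d\le6$.

## REFERENCES

[1] T. V. H. Phan, "Multi-step inertial proximal point algorithm for the split common solution problem of monotone operator equations," *TNU Journal of Science and Technology*, 2025, doi: 10.34238/tnu-jst.12632.

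[2] S. Reich, M. T. Truong, and T. N. H. Mai, "The split feasibility problem with multiple output sets in Hilbert spaces," *Optimization Letters*, vol. 14, 2020.

[3] S. H. Nguyen, M. T. Truong, and T. V. H. Phan, "Inertial proximal point algorithm for the split common solution problem of monotone operator equations," *Computational and Applied Mathematics*, vol. 42, 2023, Art. no. 303.

[4] S. Reich, M. T. Truong, and T. V. H. Phan, "Inertial proximal point algorithms for solving a class of split feasibility problems," *Journal of Optimization Theory and Applications*, vol. 200, pp. 951–977, 2024.

[5] B. Martinet, "Regularization of variational inequalities by successive approximations," (in French), *RAIRO*, vol. 4, pp. 154–158, 1970.

[6] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

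[7] C. Zhang, Q. L. Dong, and J. Chen, "Multi-step inertial proximal contraction algorithms for monotone variational inclusion problems," *Carpathian Journal of Mathematics*, vol. 36, pp. 159–177, 2020.

[8] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, pp. 329–345, 1978.

[9] G. Gu and J. Yang, "Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems," arXiv:1904.05495, 2019.

[10] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar, "Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems," in *Proceedings of the Conference on Learning Theory*, 2020.

[11] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice, "A minimax analysis of the last iterate of the subgradient method in finite dimension," arXiv:2607.15980, 2026.

[12] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *Journal of Functional Analysis*, vol. 1, pp. 290–330, 1967.

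[13] P. Borwein and T. Erdélyi, "Pointwise Remez- and Nikolskii-type inequalities for exponential sums," *Mathematische Annalen*, vol. 316, pp. 39–60, 2000.

[14] G. Stampacchia, "Formes bilinéaires coercitives sur les ensembles convexes," *Comptes Rendus de l'Académie des Sciences de Paris*, vol. 258, pp. 4413–4416, 1964.
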